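# A Short Stability Proof for PFDL Model-Free Adaptive Predictive Control under Gain-Sign and Reachability Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the stability theorem for partial form dynamic linearization (PFDL) model-free adaptive predictive control (MFAPC). The theorem asserts that a large weight $\lambda$ gives bounded signals and convergence to a constant reference for every plant satisfying a smoothness condition and a generalized Lipschitz condition. As stated it is false, and a linear plant with two coefficients refutes it. We prove both conclusions for generalized Lipschitz plants and bounded estimates under two further conditions: the gain on the tracking error is nonnegative and not summable, and the reference is reachable in the direction in which the controller acts. The proof rests on one scalar inequality and gives an explicit threshold for $\lambda$. For such plants and controllers, the reachability condition is also necessary if the conclusions are to hold from every starting condition. An example shows that the gain condition cannot be deleted.**

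## I. INTRODUCTION

Integral control with a small gain is a classical way to regulate a stable plant whose model is poorly known. Davison [1] treated linear systems. Discrete-time results were given by Logemann and Townley [2], and by Logemann and Ryan [3] for time-varying gains and input nonlinearities. Simpson-Porco [4] treated exponentially stable nonlinear plants with a strongly monotone steady-state map, using a converse Lyapunov theorem. In this theory, the direction of the feedback must agree with the steady-state gain of the plant.

Model-free adaptive control (MFAC), developed by Hou and co-workers [5]-[7], instead uses an incremental model whose coefficients form the pseudo-gradient (PG) vector. Zhang [8] extended PFDL-MFAC to several prediction steps. Theorem 2 of [8] states that, for a constant reference and all large $\lambda$, the tracking error tends to zero and the loop is bounded-input bounded-output (BIBO) stable, meaning that the input and output sequences are bounded. The argument follows the contraction mapping technique of [5]-[7]. It uses root bounds for a companion matrix, a norm adapted to that matrix, and a majorant built from double sums. Zhang later questioned this technique, attributed step tracking to the integrator contained in the controller, and studied the closed-loop poles at each fixed time [9], [10].

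Theorem 2 of [8] cannot be proved as stated, because it is false. We therefore add two hypotheses and prove both of its conclusions, for all horizons and all step factors in $(0,1]$. The idea is as follows. While the error is small compared with the recent input increments, those increments decay geometrically. Once it is large compared with them, it remains so and keeps its sign. The input must then converge or drift to infinity, and reachability excludes the drift.

The view of the loop as a slow integrator comes from [1]-[4] and [9], and non-summable gains are familiar from time-varying low-gain control. The induction that preserves the sign of the error adapts a standard non-oscillation argument for delay equations with small coefficients; see [11], [12]. No result from these works is used in the proofs.

This paper makes three contributions.

1) It gives a short proof of convergence and BIBO stability for generalized Lipschitz plants, assuming bounded estimates, a nonnegative non-summable error gain, and reachability (Theorem 1).

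2) It expresses reachability through the steady-state characteristic, and shows that it is necessary for these controllers to succeed from every starting condition when $\lambda$ is large (Theorem 2).

3) It gives counterexamples to the original statement and identifies the step at which its proof fails.

Section II describes the plant and the prediction model. Section III recalls the controller and states the results. Section IV contains the counterexamples, and Section V concludes. The proofs are in the Appendices.

## II. PLANT AND DYNAMIC LINEARIZATION PREDICTIVE MODEL

### A. System Model

Consider the single-input single-output plant

$$y(k+1)=f(y(k),\dots,y(k-n_y),u(k),\dots,u(k-n_u)),\quad k\ge0. \tag{1}$$

A *trajectory* is a solution of (1) with arbitrary inputs $u(0),u(1),\dots$ and with initial data in a given set, which may be a single point. Fix a constant reference $y^*$ and an integer $1\le L\le n_u$. Write

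$$e(k)=y^*-y(k),\qquad \boldsymbol U(k)=[u(k),\dots,u(k-L+1)]^T .$$

The symbol $\Delta$ denotes the backward difference, and $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm.

*Assumption 1 (generalized Lipschitz condition):* There is $b>0$ such that, on every trajectory and for all $k_1,k_2\ge0$,

$$|y(k_1+1)-y(k_2+1)|\le b\|\boldsymbol U(k_1)-\boldsymbol U(k_2)\|. \tag{2}$$

This is Assumption 2 of [8]. The differentiability assumed there is not needed. At consecutive times, (2) reads

$$|e(k+1)-e(k)|\le b\|\Delta\boldsymbol U(k)\|,\quad k\ge1. \tag{3}$$

Equivalently, there are PG vectors $\boldsymbol\phi(k)=[\phi_1(k),\dots,\phi_L(k)]^T$ with

$$\Delta y(k+1)=\boldsymbol\phi^T(k)\Delta\boldsymbol U(k),\qquad\|\boldsymbol\phi(k)\|\le b. \tag{4}$$

*Assumption 2 (reachability):* There is $c\ge0$ such that, for either choice of sign, every trajectory with $u(k)\to\pm\infty$ satisfies

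$$\pm e(k+1)\le c\|\Delta\boldsymbol U(k)\|\quad\text{for infinitely many }k. \tag{5}$$

*Remark 1:* Assumption 2 is absent from [8]. It concerns only the open-loop plant: an input that grows without bound must at times bring the output up to $y^*$, apart from a transient term. Theorem 2 gives an equivalent steady-state form. For a linear plant satisfying Assumption 1, a positive steady-state gain suffices. The opposite control direction is covered by replacing $u$ with $-u$.

### B. Predictive System Model

Let $N\ge N_u\ge1$ be the prediction and control horizons. Let $\boldsymbol A$ be the $L\times L$ matrix with ones on the subdiagonal and zeros elsewhere. Let $\boldsymbol B\in\mathbb R^L$ and $\boldsymbol g\in\mathbb R^{N_u}$ be the first coordinate vectors, and let $\boldsymbol E=[1,\dots,1]^T\in\mathbb R^N$.

At time $k$ the controller has estimates $\hat{\boldsymbol\phi}(k+i|k)$, $0\le i<N$. They define an $N\times N_u$ matrix $\tilde{\boldsymbol\Psi}(k)$ and an $N\times L$ matrix $\bar{\boldsymbol\Psi}(k)$ by

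$$[\tilde{\boldsymbol\Psi}(k)]_{jl}=\sum_{i=l-1}^{j-1}\hat{\boldsymbol\phi}^T(k+i|k)\boldsymbol A^{i-l+1}\boldsymbol B,\qquad
[\bar{\boldsymbol\Psi}(k)]_{j,\cdot}=\sum_{i=0}^{j-1}\hat{\boldsymbol\phi}^T(k+i|k)\boldsymbol A^{i+1}, \tag{6}$$

where an empty sum is zero. With $\Delta\boldsymbol U_{N_u}(k)=[\Delta u(k),\dots,\Delta u(k+N_u-1)]^T$, the next $N$ outputs are predicted as

$$\hat{\boldsymbol Y}_N(k+1)=\boldsymbol Ey(k)+\tilde{\boldsymbol\Psi}(k)\Delta\boldsymbol U_{N_u}(k)+\bar{\boldsymbol\Psi}(k)\Delta\boldsymbol U(k-1). \tag{7}$$

## III. MODEL-FREE ADAPTIVE PREDICTIVE CONTROL LAW AND STABILITY ANALYSIS

### A. The PFDL-MFAPC Law

The controller of [8] minimizes

$$J=\|\boldsymbol Ey^*-\hat{\boldsymbol Y}_N(k+1)\|^2+\lambda\|\Delta\boldsymbol U_{N_u}(k)\|^2,\qquad\lambda>0. \tag{8}$$

It then inserts step factors $\rho_1,\dots,\rho_{L+1}\in(0,1]$ and applies the first increment. Put $\boldsymbol\Lambda=\mathrm{diag}[\rho_2,\dots,\rho_{L+1}]$ and

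$$\boldsymbol P(k)=\boldsymbol g^T[\tilde{\boldsymbol\Psi}^T(k)\tilde{\boldsymbol\Psi}(k)+\lambda\boldsymbol I]^{-1}\tilde{\boldsymbol\Psi}^T(k). \tag{9}$$

The resulting law is

$$\Delta u(k)=\rho_1p(k)e(k)+r(k), \tag{10}$$

where

$$p(k)=\boldsymbol P(k)\boldsymbol E,\qquad r(k)=-\boldsymbol P(k)\bar{\boldsymbol\Psi}(k)\boldsymbol\Lambda\Delta\boldsymbol U(k-1).$$

With the true PG vectors this is [8, (9)-(10)], and with estimates it is [8, (12)-(13)]. Both are covered below.

*Assumption 3 (controller):*

a) $\|\tilde{\boldsymbol\Psi}(k)\|\le M$ and $\|\bar{\boldsymbol\Psi}(k)\|\le M$, where $M$ is independent of $k$ and $\lambda$.

b) $p(k)\ge0$ for all $k$, and $\sum_kp(k)=\infty$.

*Remark 2:* Part a) is the boundedness used in [8, Remark 2]. It is automatic for the true PG vectors. Part b) is weaker than the bound $p(k)\ge M_1>0$, which is used without justification in [8, (28)].

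*Remark 3:* Part b) can be checked from the estimates. Let $s(k)$ be the sum of the first column of $\tilde{\boldsymbol\Psi}(k)$, so that $s(k)=\hat\phi_1(k|k)$ when $N=1$. With $\boldsymbol G=\tilde{\boldsymbol\Psi}^T\tilde{\boldsymbol\Psi}$, the identity $\lambda(\boldsymbol G+\lambda\boldsymbol I)^{-1}=\boldsymbol I-\boldsymbol G(\boldsymbol G+\lambda\boldsymbol I)^{-1}$ gives

$$|\lambda p(k)-s(k)|\le\sqrt NM^3/\lambda .$$

Hence b) holds if $s(k)\ge\sigma>0$ for all $k$ and $\lambda>\sqrt NM^3/\sigma$. This bound on $s(k)$ can be enforced by resetting all $N$ estimates to $\sigma\boldsymbol B$ whenever it fails.

### B. Stability Analysis

The first theorem is the corrected form of [8, Theorem 2].

*Theorem 1:* Let the plant (1) satisfy Assumptions 1 and 2. Apply the law (10) from any time $k_0\ge1$ onward, and suppose that Assumption 3 holds and

$$\lambda>\lambda_{\min}(c):=2^LL\,(2+b+c)\,M(M+\sqrt N). \tag{11}$$

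Then:

1) $\lim_{k\to\infty}|y(k+1)-y^*|=0$;

2) the sequences $u$ and $y$ are bounded, and in fact $\sum_k|\Delta u(k)|<\infty$.

*Proof:* See Appendix A.

The remaining results explain Assumption 2 and are not needed for Theorem 1. Call the initial data, together with $u(0),\dots,u(n_y)$, the *initial record* of a trajectory.

*Lemma 1:* Under Assumption 1, for each initial record there is a $b$-Lipschitz function $F:\mathbb R^L\to\mathbb R$ such that every trajectory with that record satisfies

$$y(k+1)=F(\boldsymbol U(k)),\quad k\ge0. \tag{12}$$

Thus $h(v)=F(v,\dots,v)$ is the steady output under the constant input $v$. Consider the condition

$$\{v:h(v)\ge y^*\}\text{ is unbounded above, and }\{v:h(v)\le y^*\}\text{ is unbounded below.} \tag{13}$$

*Theorem 2:* Under Assumption 1, Assumption 2 holds if and only if (13) holds for every initial record. More precisely:

1) If (13) holds for every initial record, then Assumption 2 holds with $c=bL$.

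2) If (13) fails for some initial record, then the plant can be brought to rest at a constant input from which every law (10) satisfying Assumption 3 with $\lambda>\lambda_{\min}(0)$ gives $|u(k)|\to\infty$.

*Proof:* Lemma 1 and Theorem 2 are proved in Appendix B.

*Remark 4:* Condition (13) does not require $h$ to be monotone. It holds for every $y^*$ if every trajectory has PG vectors with

$$\sum_{i=1}^L\phi_i(k+i-1)\ge\gamma$$

for a fixed $\gamma>0$. Indeed, summing (4) over the response to a step from $v$ to $v'>v$ gives $h(v')-h(v)\ge\gamma(v'-v)$. For $L=1$ this is the usual sign condition $\phi_1(k)\ge\gamma$. For $L\ge2$, Example 1 shows that the sign of $\phi_1$ is not enough.

## IV. EXAMPLES

Both examples are linear and use the exact constant PG vector. They satisfy all the hypotheses stated in [8].

*Example 1 (reachability fails):* Take $L=n_u=2$, $y^*=1$, zero initial data, and the plant $y(k+1)=y(k)+\Delta u(k)-\theta\Delta u(k-1)$. Then

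$$y(k+1)=u(k)-\theta u(k-1),\qquad\boldsymbol\phi=[1,-\theta]^T. \tag{14}$$

Let $\theta=1$. If $y(k)\to1$, then $\Delta u(k)\to1$, so $u$ is unbounded. Hence no controller of any kind achieves both conclusions. Yet $p(k)=1/(1+\lambda)$ for all horizons, so Assumption 3 holds.

Now let $\theta=2$ and $N=N_u=1$, with $u(0)=0$ and $k_0=1$. Again $p(k)=1/(1+\lambda)$. Put $a=\rho_1/(1+\lambda)\in(0,1)$ and $q=2\rho_2/(1+\lambda)\in(0,2)$. The closed loop is

$$\Delta u(k)=ae(k)+q\Delta u(k-1),\qquad e(k+1)=(1-a)e(k)+(2-q)\Delta u(k-1), \tag{15}$$

with $e(1)=1$ and $\Delta u(0)=0$. All terms are nonnegative. The sum $V(k)=e(k)+\Delta u(k-1)$ satisfies $V(k+1)=V(k)+\Delta u(k-1)$. Therefore $V(k)\ge1$ and $\Delta u(k)\ge\min\{a,q\}$ for $k\ge1$. It follows that $u(k)\to\infty$ and $V(k)\to\infty$, and hence

$$e(k+1)\ge\min\{1-a,\,2-q\}\,V(k)\to\infty .$$

Both conclusions of [8, Theorem 2] thus fail for every $\lambda>0$ and all step factors.

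*Remark 5:* The case $\theta=2$ locates the error in [8]. The companion matrix used there is $\boldsymbol A_c=\begin{bmatrix}q&0\\1&0\end{bmatrix}$. The argument requires a norm with $\|\boldsymbol B\|_v=1$ and $\|\boldsymbol A_c\|_v\le d_2$. Inequalities (28)-(29) of [8] give $a\|\boldsymbol\phi^T\|_v<1/2$, while (32) and (40) there give $d_2<a$. Together they imply

$$2-q=|\boldsymbol\phi^T\boldsymbol A_c\boldsymbol B|\le\|\boldsymbol\phi^T\|_v\,d_2<1/2,$$

which is false for $\lambda\ge1$. The adapted norm depends on $\lambda$ and on the step factors, so $\|\boldsymbol\phi^T\|_v$ cannot be treated as a fixed constant.

*Example 2 (the gain has the wrong sign):* Take $L=n_u=3$, $N=2$, $N_u=1$ and

$$y(k+1)=u(k)-3u(k-1)+3u(k-2). \tag{16}$$

Here $\phi_1=1$ and $h(v)=v$, so Assumptions 1, 2 and 3a) hold. However, $\tilde{\boldsymbol\Psi}=[1,-2]^T$, which gives $a:=\rho_1p(k)=-\rho_1/(5+\lambda)<0$. The law has the form

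$$\Delta u(k)=ae(k)+q_1\Delta u(k-1)+q_2\Delta u(k-2)$$

with constants $q_1,q_2$. The monic cubic

$$(z-1)(z^2-q_1z-q_2)+a(z^2-3z+3)$$

is negative at $z=1$, so it has a real root $z>1$. Then $u(k)=y^*+z^k$ and $e(k)=-z^{k-3}(z^2-3z+3)$ solve the closed-loop equations. Both are unbounded, since $z^2-3z+3>0$. This happens for every $\lambda>0$, so Assumption 3b) cannot be deleted.

## V. CONCLUSION

A large weight alone does not make PFDL-MFAPC stable. For a generalized Lipschitz plant, bounded estimates and a nonnegative non-summable error gain, a large weight gives bounded signals and convergence to a constant reference from every starting condition exactly when (13) holds for every initial record. The proof needs neither accurate estimates nor small step factors. No rate of convergence and no monotonicity of the error are claimed.

## APPENDIX A: PROOF OF THEOREM 1

Throughout, $k\ge k_0$. Put $\beta=2+b+c$ and $C=2^LL\beta$, so that $C\ge4L$. Measure the recent input increments by

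$$d(k)=\sum_{i=1}^L|\Delta u(k-i)|,\qquad w(k)=C\max_{1\le i\le L}2^{-i}|\Delta u(k-i)|.$$

These definitions give

$$\|\Delta\boldsymbol U(k-1)\|\le d(k)\le\frac{w(k)}\beta,\qquad w(k+1)\le\tfrac12\max\{C|\Delta u(k)|,\,w(k)\}. \tag{17}$$

The inverse in (9) has norm at most $1/\lambda$. Hence $|p(k)|\le M\sqrt N/\lambda$ and $|r(k)|\le M^2d(k)/\lambda$. Since (11) says that $M(M+\sqrt N)/\lambda<1/C$, we obtain

$$C|\Delta u(k)|\le\max\{|e(k)|,\,w(k)\},\qquad |r(k)|\le\frac{d(k)}{4L}. \tag{18}$$

Combining (17) and (18) gives the key inequality

$$w(k+1)\le\tfrac12\max\{|e(k)|,\,w(k)\}. \tag{19}$$

*Step 1: If $e(m)>w(m)$, then $e(k)>w(k)$ for all $k\ge m$.*

Suppose that $e(k)>w(k)$. By (19), $w(k+1)\le e(k)/2$. By (3) and (17),

$$|e(k+1)-e(k)|\le(b/\beta)\,w(k+1)<e(k)/2 .$$

Therefore $e(k+1)>e(k)/2\ge w(k+1)$.

*Step 2: If $e(m)>w(m)$, then for all $n\ge m$,*

$$S_n:=\sum_{k=m}^n|\Delta u(k)|\le2\,[u(n)-u(m-1)]+d(m). \tag{20}$$

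For $k\ge m$, Step 1 and Assumption 3b) give $\Delta u(k)-r(k)=\rho_1p(k)e(k)\ge0$. Hence

$$|\Delta u(k)|\le\Delta u(k)+2|r(k)|\le\Delta u(k)+\frac{d(k)}{2L}.$$

Each increment occurs in at most $L$ of the sums $d(k)$, so $\sum_{k=m}^nd(k)\le L\,[S_n+d(m)]$. Summing the last display over $m\le k\le n$ gives (20).

*Step 3: $\sum_k|\Delta u(k)|<\infty$.*

If $|e(k)|\le w(k)$ for all $k$, then $w(k+1)\le w(k)/2$ by (19), and the series converges by (18).

Otherwise $|e(m)|>w(m)$ for some $m$. The relations used above and Assumption 2 are unchanged when $u$, $e$ and $r$ change sign together, so we may suppose that $e(m)>w(m)$. If the series diverged, (20) would give $u(n)\to+\infty$. But Step 1 and (17) give

$$e(k+1)>w(k+1)\ge c\|\Delta\boldsymbol U(k)\|\quad\text{for all }k\ge m,$$

which contradicts Assumption 2.

*Step 4: If $\sum_k|\Delta u(k)|<\infty$, then $u$ converges and $e(k)\to0$.*

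The convergence of $u$ is immediate. Also $\sum_kd(k)<\infty$, so $e(k)$ has a finite limit by (3). By (10) and (18),

$$\rho_1\sum_kp(k)|e(k)|\le\sum_k\big(|\Delta u(k)|+|r(k)|\big)<\infty .$$

Since $\sum_kp(k)=\infty$, the limit is zero.

Steps 3 and 4 give both conclusions. ∎

## APPENDIX B: PROOFS OF LEMMA 1 AND THEOREM 2

*Proof of Lemma 1:* Let $(u,y)$ and $(u',y')$ have the given initial record, and fix $k_1,k_2\ge0$. Put $t=\max\{k_1,n_y\}+n_u+1$. Form a third trajectory $(u'',y'')$ that has the same initial data, uses the inputs $u$ before time $t-n_u$, and then replays $u'$:

$$u''(t+j)=u'(j),\quad j\ge-n_u .$$

Then $\boldsymbol U''(t+j)=\boldsymbol U'(j)$ for all $j\ge0$. For $0\le j\le n_y$, this vector also equals $\boldsymbol U''(j)$, because the record is shared. For these $j$, (2) gives

$$y''(t+j+1)=y''(j+1)=y'(j+1).$$

Thus $n_y+1$ consecutive outputs agree, and induction in (1) gives $y''(t+j+1)=y'(j+1)$ for all $j\ge0$. Applying (2) to the third trajectory at times $k_1$ and $t+k_2$ yields

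$$|y(k_1+1)-y'(k_2+1)|\le b\|\boldsymbol U(k_1)-\boldsymbol U'(k_2)\|.$$

Every vector in $\mathbb R^L$ occurs as an input window on some trajectory with this record. Hence (12) defines a $b$-Lipschitz function on $\mathbb R^L$. ∎

*Proof of Theorem 2:* In each part we treat one sign, the other being symmetric.

1) Let $u(k)\to+\infty$. Choose $v>u(0)$ with $h(v)\ge y^*$, and let $k\ge1$ be the first time at which $u(k)\ge v$. Since $u(k-1)<v\le u(k)$, every entry of $\boldsymbol U(k)$ is within $d(k+1)\le\sqrt L\|\Delta\boldsymbol U(k)\|$ of $v$. By Lemma 1,

$$e(k+1)\le h(v)-F(\boldsymbol U(k))\le bL\|\Delta\boldsymbol U(k)\|.$$

By (13), $v$ can be taken arbitrarily large, which produces infinitely many such $k$.

2) Suppose that $h(v)<y^*$ for all $v\ge v_0$. After the initial record, hold the input at $v_0$ for at least $L+1$ steps, and start the controller at the next time $m$. Then $d(m)=w(m)=0<e(m)$. Steps 1, 2 and 4 of Appendix A do not use Assumption 2, and they apply with $c=0$. By (20),

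$$u(n)\ge v_0+S_n/2 .$$

If $S_n$ were bounded, Step 4 would give $u(n)\to v\ge v_0$ and $y(n)\to y^*$. Continuity of $F$ would then give $h(v)=y^*$, a contradiction. Hence $S_n\to\infty$ and $u(n)\to\infty$.

Finally, the choice $N=N_u=1$, $\hat{\boldsymbol\phi}\equiv\boldsymbol B$ satisfies Assumption 3 for every $\lambda>0$. Part 2) and Theorem 1 therefore show that Assumption 2 fails whenever (13) fails for some record. With part 1), this proves the equivalence. ∎
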